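\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\wt}{\mathrm{wt}}

\newcommand{\qed}{\phantom{.} \hfill $\square$ \vspace{0.15cm}}

\begin{document}

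\title{Shallow Non-Clifford Gates on Abelian Two-Block Codes:\\ the Roles of Group Order and Check Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study the logical gates that shallow unitary circuits can perform on Abelian Two-Block Group Algebra (2BGA) codes. The circuits must preserve the code space, but their gates may couple arbitrary qubits of any number of code blocks and ancillas. We prove that if the group has odd order, or if the check weight $w$ is at most $7$, then every non-Clifford logical gate requires depth $\Omega(\log d)$, where $d$ is the minimum distance and the constant depends only on $w$. This order of growth is optimal, and the statement fails at weight $8$ for groups of twice an odd order: we construct Generalised Bicycle codes of weight $8$ and parameters $[[4(L^3-1),4,d\geq L/2]]$, for even $L\geq 4$, with constant-depth CCZ gates across three blocks. More generally, level $\ell$ of the Clifford hierarchy is reached in constant depth with weight at most $3\ell$ and unbounded distance. Along the way, we remove the locality assumption on the circuit from the Bravyi-K\"onig theorem: on a stabilizer code with local checks on a $D$-dimensional lattice quotient, gates beyond level $D$ require depth $\Omega(\log d)$ whatever the connectivity.
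\end{abstract}


\section{Introduction}

\subsection{Motivations}

An Abelian Two-Block Group Algebra (2BGA) code \cite{LP24} is specified by two elements $a,b$ of the group algebra $\F_2[G]$ of a finite abelian group. Its checks have weight $w=\wt(a)+\wt(b)$. The family contains the toric code, the Generalised Bicycle codes \cite{KP13}, for which $G$ is cyclic, and the Bivariate Bicycle codes \cite{BCG24}, which are among the main candidates for low-overhead quantum memories.

To compute with such a memory one needs a non-Clifford gate, and a constant-depth circuit is the cheapest way of making it fault-tolerant. The toric code has no such circuit. For the rest of the family there are two conflicting intuitions. Algebraically, a two-block code is a product of two factors and resembles a surface, and constant-depth CCZ gates have accordingly been sought in products of three factors \cite{BDET24,JMB25,MBM25,TB26}. Geometrically, a code of weight $w$ is local in dimension $w-2$, which leaves room for CCZ gates as soon as $w\geq 5$. Moreover, these codes are meant for hardware with long-range couplings, so there is no reason to ask that a circuit respect any geometry at all.

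We show that the first intuition is right when $|G|$ is odd or $w\leq 7$, even for circuits of arbitrary connectivity, and that it is wrong in general.

\subsection{Previous results}

Extending work of Wang and Pryadko \cite{WP22}, Arnault, Gaborit, Rozendaal, Saussay and Z\'emor \cite{AGRSZ25} represented every Abelian 2BGA code of weight $w$ by local checks on a quotient $\Z^{w-2}/\Lambda$, where $\Lambda$ may be an arbitrary sublattice. They deduced a bound of Bravyi-Terhal type \cite{BT09} on its minimum distance. Their representation is our starting point.

The counterpart for gates of the Bravyi-Terhal bound is due to Bravyi and K\"onig \cite{BK13}: on a $D$-dimensional topological stabilizer code, a \emph{geometrically local} constant-depth circuit acts within level $D$ of the Clifford hierarchy. Pastawski and Yoshida \cite{PY15} sharpened this to level $2$ for three-dimensional codes with a growing energy barrier. Lu, Fu and Liu \cite{LFL26} replaced $D$ by an intrinsic dimension of the Tanner graph, for gates that are local in that graph. For hypergraph product codes, there are no-go theorems for transversal gates and for circuits compatible with the product structure \cite{BB22,FZLL25}.

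Less is known for unrestricted connectivity. Jochym-O'Connor, Kubica and Yoder \cite{JKY18} bound the level in terms of the disjointness of the code and of the ratio between the weights of its logical operators. This excludes non-Clifford gates on square surface codes, but the bound deteriorates when the ratio grows. A lower bound on the disjointness of geometrically-local codes is given in \cite{ULG27}. Sahay, Long and Khemani \cite{SLK26} give a dimension-counting argument for non-local diagonal gates on manifold codes. We are not aware of a bound below $w-2$ for Abelian 2BGA codes of general weight, nor of a family of such codes with bounded weight, growing distance and a constant-depth non-Clifford gate.

\subsection{Contributions}

Throughout, a logical gate is a unitary that exactly preserves the code space of a register made of any number of blocks of the code and of ancillas in the state $|0\rangle$. We measure its complexity by its \emph{spread} $s$, the size of its light cones. A circuit of depth $t$ made of two-qubit gates on arbitrary pairs has $s\leq 2^{t+1}$.

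Our main result, Theorem~\ref{thm:main}, concerns Abelian 2BGA codes for which $|G|$ is odd or $w\leq 7$. It states that every logical gate with $(2s)^{c_w}\leq d$ is a Clifford gate, where $c_w$ depends only on $w$. The least depth of a non-Clifford logical gate on these codes is therefore $\Theta(\log d)$ for fixed $w$. For groups of odd order, the dimension $w-2$ thus has no influence on the level that can be reached.

Theorem~\ref{thm:examples} shows that neither hypothesis can be relaxed. It gives Generalised Bicycle codes of weight $8$, over cyclic groups of twice an odd order, with polynomially growing distance and constant-depth CCZ gates. Hence $8$ is the least weight at which a family of Abelian 2BGA codes of unbounded distance has a constant-depth non-Clifford gate. The construction reaches any level $\ell\geq3$ with weight at most $3\ell$.

Finally, Theorem~\ref{thm:BK} establishes the Bravyi-K\"onig bound for circuits of arbitrary connectivity. It applies to every stabilizer code with local checks on a $D$-dimensional lattice quotient, and to spreads up to a small power of $d$. It follows that for $w\geq 8$, the highest level reached in constant depth by Abelian 2BGA codes of weight at most $w$ and unbounded distance lies between $\max(3,\lfloor w/3\rfloor)$ and $w-2$.

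Our lower bounds are asymptotic: the exponents are large, and nothing is claimed about short codes. Protocols that use measurements are not covered.

\subsection{High-level overview of Theorem~\ref{thm:main}}

Given a logical gate $U$ and a logical Pauli operator $Q$, we must show that $V=UQU^\dagger$ acts as a Pauli operator. We first move $Q$ onto a sparse random set $M$, a union of spheres with independent radii. The support of $V$ is then sparse too, although we have no control over its shape.

Next, we apply a second logical Pauli operator $P$ in small steps. If the syndrome stays away from the support of $V$ after each step, then each step changes the logical action of $V$ by a scalar only. So $V$ commutes with $P$ up to a scalar, which is what we need.

It remains to steer the syndrome. In characteristic two, the powers of a sparse polynomial with sparse binary exponents are sparse. A violated check can therefore be traded for a small number of distant ones, in many different ways: these are the fractal operators of Haah \cite{H13}. The Lov\'asz Local Lemma provides a set $M$ for which every check has a way out. This only helps if violated checks can be moved independently of each other, and if we account for \emph{all} stabilizers of low weight rather than for the given generators alone. This is where the hypotheses on $|G|$ and $w$ enter. In our examples of weight $8$, nilpotent elements of $\F_2[G]$ produce additional low-weight stabilizers, which behave like the plaquettes of a three-dimensional toric code.

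\subsection{Organisation of the paper}

Section~\ref{sec:background} fixes our conventions on logical gates and on Abelian 2BGA codes. Section~\ref{sec:BK} introduces the random sets $M$ and proves the Bravyi-K\"onig bound for arbitrary connectivity. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:examples} constructs the codes with non-Clifford gates.


\section{Logical Gates and Abelian Two-Block Group Algebra Codes}
\label{sec:background}

\subsection{Stabilizer codes and logical gates}

All our codes are qubit stabilizer codes with $k\geq1$ logical qubits and distance $d\geq2$. A \emph{register} of a code $\cC$ consists of finitely many blocks of $\cC$ and finitely many ancillas. It is a stabilizer code of distance $d$, whose generators are those of the blocks and the operators $Z$ on the ancillas. A \emph{logical gate} is a unitary $U$ that preserves the code space, and $\bar U$ denotes its restriction to that space. Expanding in Pauli operators shows that a logical gate supported on fewer than $d$ qubits acts as a scalar.

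Level $1$ of the Clifford hierarchy consists of the Pauli operators up to a phase. A unitary belongs to level $j+1$ if it conjugates every Pauli operator into level $j$. Level $2$ is the Clifford group. Every level is stable under multiplication by phases and, on the right, by Pauli operators. A unitary that commutes up to a scalar with every Pauli operator has only one non-zero Pauli coefficient, so it belongs to level $1$.

\begin{definition}[Spread]
A unitary $U$ has spread $s$ if there are sets of qubits $\cN(q)\ni q$ of size at most $s$, with $q'\in\cN(q)$ if and only if $q\in\cN(q')$, such that $UOU^\dagger$ and $U^\dagger OU$ are supported in $\cN(q)$ for every operator $O$ on the qubit $q$. We call these sets light cones, and we put $\cN(M)=\bigcup_{q\in M}\cN(q)$.
\end{definition}

Write $\cN^j$ for the $j$-fold iterate of $\cN$. If $K$ has light cones $\cN$ and $P$ is a Pauli operator, then $KPK^\dagger$ and the commutator $[K,P]=KPK^\dagger P^\dagger$ have light cones $\cN^2$. Grouping the factors of the commutator in two ways gives
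\begin{equation}
\label{eq:support}
\supp\,[K,P]\subseteq \supp(K)\cap\cN(\supp(P)).
\end{equation}

\subsection{Abelian 2BGA codes}

Let $G$ be a finite abelian group, written multiplicatively. For $u\in\F_2[G]$, let $u^*$ be its image under $g\mapsto g^{-1}$. The dot product $u\cdot u'$ is the coefficient of $1$ in $uu'^*$. Let $\bA,\bB$ be the matrices of multiplication by $a,b\in\F_2[G]$. The associated 2BGA code is the CSS code with $\bH_X=[\bA|\bB]$ and $\bH_Z=[\bB^\intercal|\bA^\intercal]$. It has two qubits at each $g\in G$, and its $X$- and $Z$-generators are the vectors $g(a^*,b^*)$ and $g(b,a)$ of $\F_2[G]^2$.

The logical operators of type $Z$ are the \emph{cycles}, that is, the pairs $(u,v)$ with $au+bv=0$. The stabilizers among them are the \emph{boundaries} $\theta(b,a)$, with $\theta\in\F_2[G]$. The \emph{reflection} $(u,v)\mapsto(v^*,u^*)$ is a permutation of the qubits that exchanges the two types of generators. In particular, $d$ is the least weight of a cycle that is not a boundary.

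Our standing assumptions force $\wt(a),\wt(b)\geq2$. By \cite[Section 4]{AGRSZ25}, after permuting the qubits, the code is a union of blocks of a code over a subgroup of $G$, with the same $w$ and $d$, for which $1\in\supp(a)\cap\supp(b)$ and the two supports generate the group. We call such a code \emph{reduced}. Since we work with registers, it suffices to prove our no-go results for reduced codes. Mapping the standard basis of $\Z^{w-2}$ to the $w-2$ other terms of $a$ and $b$ then gives $G\cong\Z^{w-2}/\Lambda$, and each generator is supported in a Euclidean ball of radius $1$.

We shall compare cycles on $G$ with cycles on a larger group.

\begin{lemma}
\label{lem:lift}
Let $\pi:\Gamma\to G$ be a surjection of abelian groups, and let $a,b$ also denote lifts of $a,b$ to $\F_2[\Gamma]$. Put $\Sigma=\{g/g' \mid g,g'\in\supp(a)\cup\supp(b)\}\subseteq\Gamma$, and suppose that $\ker\pi\cap\Sigma^t=\{1\}$. Then every cycle of weight at most $t$ is a disjoint sum of vectors $\pi(\tilde u,\tilde v)$, where $a\tilde u+b\tilde v=0$ in $\F_2[\Gamma]$ and any two points of $\supp(\tilde u)\cup\supp(\tilde v)$ differ by an element of $\Sigma^{t-1}$.
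\end{lemma}

\textit{Proof:} Join two qubits of the cycle when they share an $X$-generator. Each connected component is a cycle, and the positions of adjacent qubits differ by an element of $\pi(\Sigma)$. Lift a component to $(\tilde u,\tilde v)$ along a spanning tree. Two points of the support of $a\tilde u+b\tilde v$ differ by an element of $\Sigma^t$, so $\pi$ is injective on this support. Since $\pi(a\tilde u+b\tilde v)=0$, the support is empty. \qed


\section{Bravyi-K\"onig bound for arbitrary connectivity}
\label{sec:BK}

\subsection{Geometrically-local codes}

\begin{definition}
A stabilizer code is $(D,m)$-local if its qubits can be placed on a flat torus $\R^D/\Lambda$, for some full rank lattice $\Lambda$, so that every ball of radius $1$ contains at most $m$ qubits and every generator is supported in a ball of radius $1$.
\end{definition}

After rescaling, this covers the codes on $\Z^D/\Lambda$ considered in \cite{AGRSZ25}, as well as codes with open boundaries. A reduced Abelian 2BGA code is $(w-2,\,2\cdot3^{w-2})$-local.

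\begin{theorem}
\label{thm:BK}
For every $D\geq2$ there is a constant $c_D$ with the following property. Let $\cC$ be a $(D,m)$-local stabilizer code of distance $d$, and let $U$ be a logical gate of spread $s$ on a register of $\cC$. If $d\geq(2ms)^{c_D}$, then $\bar U$ belongs to level $D$ of the Clifford hierarchy.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:BK}}

We use the nested commutators of \cite{BK13,PY15}, but we replace their fixed partition of the lattice by independent random ones. The combination of local random partitions with the Local Lemma is familiar from the theory of metric embeddings, see \cite{KL07}. We need two standard results.

\begin{lemma}[Cleaning Lemma \cite{BT09}]
If the complement of a set $M$ of qubits supports no non-trivial logical Pauli operator, then every logical Pauli operator has a representative supported in $M$.
\end{lemma}

\begin{lemma}[Lov\'asz Local Lemma \cite{AS16}]
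Consider finitely many events, each of probability at most $p$. Suppose that each is mutually independent of all the events except at most $\delta$, itself included. If $3p\delta\leq1$, then with positive probability none of them occurs.
\end{lemma}

Given $R\geq2$, call two qubits of the register \emph{dependent} if they are equal, or if they lie in the same block at distance at most $6R$. A ball of radius $R'\geq1$ is covered by $(3R')^D$ unit balls, so every qubit is dependent with at most
\[\Delta=m(18R)^D\]
qubits.

\begin{lemma}
\label{lem:random}
If $R\geq2$ and $d>m(6R)^D$, there is a random set $M$ of qubits such that:
\begin{itemize}
\item every logical Pauli operator of the register has a representative supported in $M$,
\item every qubit belongs to $M$ with probability at most $2\cdot7^D/R$,
\item if $T_1,T_2,\dots$ are sets of qubits with no dependent pair between distinct sets, then the intersections $M\cap T_i$ are mutually independent.
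\end{itemize}
\end{lemma}

\textit{Proof:} In each block, choose a maximal set of qubits at pairwise distance greater than $R$, and call them centres. Give each centre $c$ an independent radius $r_c$, uniform in $[R,2R]$. Let $M$ consist of the qubits $q$ such that $r_c<\dist(q,c)\leq r_c+2$ for some centre $c$ of their block. Ancillas are never in $M$.

Only the centres within distance $3R$ of $q$ matter, which gives the third property. A volume comparison in $\R^D$ shows that there are at most $7^D$ of them, and each captures $q$ with probability at most $2/R$. This gives the second property.

For the first, join two qubits outside $M$ when they share a generator, so that adjacent qubits are at distance at most $2$. Every qubit of a block lies within distance $R\leq r_c$ of some centre $c$, and its component cannot leave the ball of radius $r_c$ around $c$. Components therefore have at most $m(6R)^D<d$ qubits. If a logical Pauli operator is supported outside $M$, its restriction to each component commutes with all generators, and is thus trivial. We conclude by the Cleaning Lemma. \qed

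\textit{Proof of Theorem~\ref{thm:BK}:} Let $\cN$ be the light cones of $U$. Put $\cN_1=\cN^{2^D}$ and $s_1=s^{2^D}$. Take $D+1$ independent sets $M_1,\dots,M_{D+1}$ as in Lemma~\ref{lem:random}, and call a qubit $q$ \emph{bad} if $\cN_1(q)$ meets all of them. This event has probability at most $p=(2\cdot7^Ds_1/R)^{D+1}$, and it is mutually independent of all but $\delta=s_1^2\Delta$ such events. Now
\[3p\delta\leq C_D\,m\,s_1^{D+3}/R\]
for a constant $C_D\geq 2$. Choose $R=C_Dms_1^{D+3}$. The condition $d>m(6R)^D$ holds if $c_D$ is large enough, and the Local Lemma lets us fix $M_1,\dots,M_{D+1}$ so that no qubit is bad.

Take any $D+1$ logical Pauli operators, with representatives $P_j$ supported in $M_j$. Define the logical gates $K_1=UP_1U^\dagger$ and $K_{j+1}=[K_j,P_{j+1}]$. Then $K_j$ has light cones $\cN^{2^j}$, and \eqref{eq:support} gives
\[\supp(K_D)\subseteq\cN_1(M_1)\cap\dots\cap\cN_1(M_D).\]
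As no qubit is bad, this set is disjoint from $M_{D+1}$, so $K_D$ commutes with $P_{D+1}$. Since $\bar P_{D+1}$ is arbitrary, $\bar K_D$ is a scalar. Since $\bar P_D$ is arbitrary, $\bar K_{D-1}$ lies in level $1$. The identity $K_jP_{j+1}K_j^\dagger=K_{j+1}P_{j+1}$ then shows by induction that $\bar K_{D-j}$ lies in level $j$. Hence $\bar U\bar P_1\bar U^\dagger$ lies in level $D-1$ for every $\bar P_1$. \qed


\section{Logical gates of Abelian 2BGA codes}
\label{sec:main}

Theorem~\ref{thm:BK} confines the shallow gates of every Abelian 2BGA code to level $w-2$. We now lower this to level $2$ under either of two hypotheses.

\begin{theorem}
\label{thm:main}
For every $w$ there is a constant $c_w$ with the following property. Let $\cC$ be an Abelian 2BGA code over $G$, with check weight $w$ and distance $d$, and let $U$ be a logical gate of spread $s$ on a register of $\cC$. Suppose that:
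\begin{itemize}
\item $|G|$ is odd, or $w\leq7$,
\item $d\geq(2s)^{c_w}$.
\end{itemize}
Then $\bar U$ is a Clifford gate.
\end{theorem}

\begin{corollary}
If $|G|$ is odd or $w\leq7$, the least depth $t$ of a circuit of two-qubit gates that implements a non-Clifford logical gate on a register of $\cC$ satisfies
\[c_w^{-1}\log_2d-2<t\leq2\lceil\log_2d\rceil+1.\]
\end{corollary}

\textit{Proof:} The lower bound follows from $s\leq2^{t+1}$. For the upper bound, take a non-trivial logical operator $P$ of type $Z$ and weight $d$. Collect its parity on one qubit with a tree of CNOT gates, rotate that qubit, and undo the tree. This implements $\exp(i\pi P/8)$. \qed

We prove Theorem~\ref{thm:main} in four steps: a commutation criterion, the choice of a scale, a description of the low-weight stabilizers at that scale, and the displacement of syndromes.

\subsection{A commutation criterion}

\begin{lemma}
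\label{lem:sweep}
Consider a stabilizer code of distance $d$ whose generators have weight at most $w$. Let $V$ be a logical gate of spread $s'$, with $ws'<d$. Call a Pauli operator \emph{quiet} if it commutes with every stabilizer of weight at most $ws'$ supported in $\supp(V)$. If a logical Pauli operator $P$ is a product of quiet operators, each of weight less than $d/s'$, then $\bar V$ and $\bar P$ commute up to a scalar.
\end{lemma}

\textit{Proof:} We first show that $V_F=F^\dagger VF$ is a logical gate whenever $F$ is quiet. Let $S$ be a generator and $|\psi\rangle$ a unit code vector. The unitary $O=[V^\dagger,S]$ fixes $|\psi\rangle$, and by \eqref{eq:support} it is supported on at most $ws'$ qubits of $\supp(V)$. Let $E$ be a Pauli operator on these qubits. If $E$ anticommutes with some generator, its expectation vanishes in both $|\psi\rangle$ and $F|\psi\rangle$. Otherwise $E$ is proportional to a stabilizer, because $ws'<d$, and it commutes with $F$. In both cases the two expectations agree. By linearity $O$ has expectation $1$ in $F|\psi\rangle$, so it fixes this vector. This says that $VF|\psi\rangle$ is an eigenvector of $S$ with the same eigenvalue as $F|\psi\rangle$. As $S$ is arbitrary, $V_F|\psi\rangle$ is a code vector.

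Now write $P=F_1\cdots F_t$ as in the statement, and let $V_i=V_{F_1\cdots F_i}$. Products of quiet operators are quiet, so every $V_i$ is a logical gate, with the same light cones as $V$. The logical gate
\[V_{i}^\dagger V_{i-1}=F_i^\dagger\,(V_{i-1}^\dagger F_iV_{i-1})\]
is supported on fewer than $d$ qubits, so it acts as a scalar. Hence $V_t=P^\dagger VP$ and $V_0=V$ agree on the code space up to a scalar. \qed

\subsection{Choice of a scale}

From now on the code is reduced, $D=w-2$ and $G=\Z^D/\Lambda$. The lattice $\Lambda$ may have vectors of very different lengths, and we first factor out the short ones.

Let $W\subseteq\R^D$ be a subspace spanned by vectors of $\Lambda$. Put $\Gamma=\Z^D/(\Lambda\cap W)$, written multiplicatively, and let $\pi:\Gamma\to G$ be the projection. For $g\in\Gamma$, let $|g|$ be the Euclidean distance from a representative of $g$ to $W$. The elements with $|g|=0$ form the torsion subgroup $H$ of $\Gamma$, and orthogonal projection identifies $\Gamma/H$ with a lattice of $W^\perp$. Let $r$ be its rank. The elements $a,b$ have natural lifts to $\F_2[\Gamma]$, with the same weights. The supports of these lifts contain $1$, lie in the unit ball and together generate $\Gamma$. On $G$, we let $|g|$ be the least norm of a preimage of $g$. In the rest of this section, the distance between $g$ and $g'$ is $|g/g'|$, which may vanish for distinct elements.

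\begin{lemma}
\label{lem:scale}
Let $\kappa\geq4$ and $s_0\geq2$. There are a subspace $W$ and a power of two $\sigma$, with $s_0\leq\sigma\leq s_0^{c}$ for some $c=c(D,\kappa)$, such that:
\begin{itemize}
\item a ball of radius $R\geq1$ in $\Gamma$, or in $G$, has at most $\sigma R^D$ elements,
\item every element of $\ker\pi$ other than $1$ has norm greater than $\sigma^\kappa$.
\end{itemize}
In particular $|H|\leq\sigma$, and $\pi$ is injective on $H$.
\end{lemma}

\textit{Proof:} Put $t_0=s_0$ and $t_{i+1}=(2(5Dt_i)^D)^\kappa+Dt_i$. Let $W_i$ be spanned by the vectors of $\Lambda$ of length at most $t_i$. These subspaces are nested, so $W_i=W_{i+1}$ for some $i\leq D$. Take $W=W_i$, and let $\sigma$ be the power of two with $(5Dt_i)^D\leq\sigma<2(5Dt_i)^D$.

The space $W$ has a basis of vectors of $\Lambda$ of length at most $t_i$. Reducing modulo this basis, we see that every $g\in\Gamma$ has a representative of length at most $|g|+Dt_i$. A ball of radius $R$ thus has at most $(2R+2Dt_i+1)^D\leq\sigma R^D$ elements. If $g\in\ker\pi$ and $|g|\leq\sigma^\kappa$, this representative is a vector of $\Lambda$ of length at most $t_{i+1}$. It then lies in $W$, so $g=1$. \qed

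\subsection{Stabilizers of low weight}
\label{sec:local}

In this subsection we fix $W$ and $\sigma$ as in Lemma~\ref{lem:scale}, and we assume $\sigma\geq16$ and $d>\sigma^3$. Since $2\sigma^3\leq\sigma^\kappa$, Lemma~\ref{lem:lift} applies with $t=\sigma^3$.

Fix a decomposition $\Gamma=\Z^r\times H_1\times H_2$, where $|H_1|$ is odd and $\lambda=|H_2|$ is a power of two. The algebra $\F_2[H_1]$ is a product of fields $\F_e=e\F_2[H_1]$, indexed by its primitive idempotents $e$. For $u\in\F_2[\Gamma]$, let $u_e\in\F_e[\Z^r]$ be obtained from $eu$ by sending $H_2$ to $1$. Since squaring is additive,
\begin{equation}
\label{eq:frobenius}
eu^\lambda=u_e^\lambda\in\F_e[\Z^r].
\end{equation}
The ring $\F_e[\Z^r]$ has unique factorisation. The Newton polytope of one of its elements is the convex hull in $W^\perp$ of its support, and Newton polytopes add under multiplication. We call a pair $(a',b')$ of elements of $\F_2[\Gamma]$ \emph{coprime} if, for every $e$, the elements $a'_e,b'_e$ are not both zero and their only common divisors are units.

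\begin{lemma}
\label{lem:coprime}
Let $(a',b')$ be a coprime pair supported in the unit ball of $\Gamma$. If $a'u+b'v=0$ and $u,v$ are supported in a ball of radius $R$, then $(u,v)=\gamma(b',a')$ with $\gamma$ supported in the concentric ball of radius $R+2\sigma$.
\end{lemma}

\textit{Proof:} We work in each factor $e\F_2[\Gamma]$ separately. The ideal $\fm$ generated by the elements $e(1+h)$, $h\in H_2$, is nilpotent, and each $\fm^i/\fm^{i+1}$ is a direct sum of copies of $\F_e[\Z^r]$. If $u,v\in\fm^i$, coprimality lets us subtract a multiple of $(b',a')$ so as to obtain $u,v\in\fm^{i+1}$. Iterating gives $\gamma$.

Suppose for instance that $a'_e\neq0$. Write $\gamma=\sum_{h\in H_2}\gamma_hh$ with $\gamma_h\in\F_e[\Z^r]$. By \eqref{eq:frobenius}, we have $\gamma\,(a'_e)^\lambda=v\,(a')^{\lambda-1}$, so each $\gamma_h(a'_e)^\lambda$ is supported in the ball of radius $R+\lambda$. The Newton polytope of $(a'_e)^\lambda$ is non-empty and lies within distance $\lambda$ of the origin. Hence $\gamma_h$ is supported in the ball of radius $R+2\lambda$, and $\lambda\leq\sigma$. \qed

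For small weights, the pair $(a,b)$ is itself coprime in rank at least three, with one exception.

\begin{lemma}
\label{lem:seven}
Suppose that $w\leq7$, $r\geq3$ and $\wt(a)\leq\wt(b)$. Then either $(a,b)$ is coprime, or
\begin{equation}
\label{eq:exception}
a=1+x+y,\qquad b=(1+h)+(1+h')z,\qquad\Gamma=\langle x\rangle\times\langle y\rangle\times\langle z\rangle\times H,
\end{equation}
where $x,y,z$ have infinite order and $h,h'\in H$.
\end{lemma}

\textit{Proof:} We have $\wt(a)\leq3$. Let $\Pi\subseteq W^\perp$ be the subspace spanned by $\supp(a)$, so that $\dim\Pi\leq2$.

Suppose that $\Pi=0$, that is, $a\in\F_2[H]$. If $u\in\F_2[H]$ and $au=0$, then $(u,0)$ is a cycle of weight less than $d$. So $u=\theta b$ for some $\theta\in\F_2[G]$ with $\theta a=0$. As $\F_2[G]$ is free over $\F_2[H]$, these elements $u$ generate the annihilator of $a$ in $\F_2[G]$. Multiplication by $b$ is therefore surjective on this annihilator, hence injective. Thus $\theta\mapsto\theta(b,a)$ is injective, both parity-check matrices have rank $|G|$, and $k=0$. This is excluded.

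So $\dim\Pi\in\{1,2\}$. Some term of $a$ is then alone in its coset of $H$, and $a_e\neq0$ for every $e$. Group the terms of $b$ into \emph{slices}, according to the translate of $\Pi$ that contains them. Since the two supports span $W^\perp$, there are at least $r-\dim\Pi+1$ slices. Suppose that a non-unit $c$ divides $a_e$ and $b_e$. Up to a monomial factor, $c$ is supported in $\Pi$, so it divides each slice of $b_e$. No slice of $b$ can therefore consist of a single term.

If $\dim\Pi=1$, this gives $\wt(b)\geq6$, which is impossible. So $\dim\Pi=2$, $\wt(a)=3$, $r=3$, and $b$ has two slices of two terms each. The Newton polytope of $a_e$ is a triangle. That of $c$ is a Minkowski summand of it other than a point, hence also a triangle. Non-zero multiples of $c$ thus have at least three terms, and both slices of $b_e$ vanish. The two terms of each slice must then lie in the same coset of $H$, which gives \eqref{eq:exception}. \qed

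The next lemma collects all that we need to know about the code. It provides a modified syndrome map $\partial$ that detects every stabilizer of low weight, and whose values can be cut into local pieces and displaced.

\begin{lemma}
\label{lem:structure}
Suppose that $|G|$ is odd, or that $w\leq7$, $r\geq3$ and $\wt(a)\leq\wt(b)$. Put $\rho=\sigma^4$. There are $a',b'\in\F_2[G]$ supported in the unit ball, and an ideal $I$ of $\F_2[G]$ containing $b'$, such that the map $\partial(u,v)=a'u+b'v$ from $I\times\F_2[G]$ to $I$ has the following properties.
\begin{enumerate}
\item[(P1)] Every cycle lies in $I\times\F_2[G]$ and is sent to zero by $\partial$.
\item[(P2)] Let $E$ be a stabilizer of type $X$ and weight at most $\sigma^3$, and let $f\in I\times\F_2[G]$. If $\partial f$ vanishes within distance $\rho$ of $\supp(E)$, then $f\cdot E=0$.
\item[(P3)] There are linear maps $\chi_g:I\to I$, for $g\in G$, whose sum is the identity, such that $\chi_g(u)$ is supported in the ball of radius $\rho$ around $g$ and depends only on the restriction of $u$ to this ball.
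\item[(P4)] There is a vector $f_0=(u_0,v_0)\in\F_2[G]^2$, supported in the ball of radius $\rho$ around $1$, such that $a'u_0+b'v_0=1+p$ with $\supp(p)\subseteq\pi(\Theta H)$. Here $\Theta=\Theta^{-1}$ is a set of at most $w^2$ elements of $\Gamma$, of infinite order and norm at most $2\sigma$.
\end{enumerate}
\end{lemma}

\textit{Proof:} We first treat all cases other than \eqref{eq:exception}. We claim that $a=ca'$ and $b=cb'$ in $\F_2[\Gamma]$, where $(a',b')$ is a coprime pair supported in the unit ball and $c$ is a non-zero-divisor supported in the ball of radius $2$. If $(a,b)$ is coprime, take $c=1$. By Lemma~\ref{lem:seven}, we are left with the case where $|G|$ is odd. Then $H_2$ is trivial and $\F_2[\Gamma]$ is the product of the rings $\F_e[\Z^r]$. We cannot have $a_e=b_e=0$, since $(e,0)$ would be a cycle of weight at most $\sigma$ that is not a boundary. Let $c_e$ be a greatest common divisor of $a_e$ and $b_e$ with non-zero constant term, and let $c=\sum_ec_e$. The bounds on the supports follow from the additivity of Newton polytopes.

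Take $I=\F_2[G]$, and let $\chi_g$ be restriction to the point $g$, so that (P3) holds. The image of $(b',a')$ on $G$ is a cycle of weight at most $2\sigma$, so it is a boundary $\theta(b,a)$. Thus $\partial(u,v)=\theta(au+bv)$, which gives (P1).

For (P2), write $E=(E_1,E_2)$. Its reflection $(E_2^*,E_1^*)$ is a cycle, which we decompose by Lemma~\ref{lem:lift}. Each lifted piece satisfies $a'\tilde u+b'\tilde v=0$ and lies in a ball of radius $2\sigma^3$ around any of its points. By Lemma~\ref{lem:coprime}, we get $(E_2^*,E_1^*)=\gamma(b',a')$ with $\gamma^*$ supported within distance $\rho$ of $\supp(E)$. For $f=(u,v)$, the product $f\cdot E$ is the coefficient of $1$ in $uE_1^*+vE_2^*=\gamma\,\partial f$. It therefore equals $\gamma^*\cdot\partial f=0$.

For (P4), let $\Theta$ consist of the elements $(g/g')^\lambda$, where $g,g'$ both lie in $\supp(a)$ or both lie in $\supp(b)$, and $g/g'\notin H$. For each $e$, one of $a_e,b_e$ is non-zero, say $a_e$. Let $t_e$ be a term of $a_e^\lambda$, which is a unit of $\F_e[\Z^r]$. By \eqref{eq:frobenius},
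\[a'\cdot(t_e^{-1}ca^{\lambda-1})=t_e^{-1}a_e^\lambda=e+p_e,\qquad\text{with }\supp(p_e)\subseteq\Theta H.\]
The factor in brackets is supported in the ball of radius $2\lambda+1$. Summing over $e$ gives (P4).

\vspace{0.15cm}
We now turn to the case \eqref{eq:exception}. Take $(a',b')=(a,b)$. Then (P4) holds with $f_0=(1,0)$, $p=x+y$ and $\Theta=\{x^{\pm1},y^{\pm1}\}$. Put $\Gamma_1=\langle z\rangle\times H$. Let $\fa$ be the annihilator of $b$ in $\F_2[\Gamma_1]$, and let $\fb$ be the annihilator of $\fa$ in the same ring. The kernel of a matrix over $\F_2[z]$ with $t$ columns and entries of degree at most $\delta$ has a basis of degree at most $t\delta$ \cite{F75}. Hence $\fa$ and $\fb$ have bases over $\F_2[z^{\pm1}]$ made of polynomials in $z$ of degree at most $\sigma$ and $\sigma^2$ respectively. Let $I$ be the annihilator of $\pi(\fa)$ in $\F_2[G]$. It contains $b$.

If $\nu$ belongs to the basis of $\fa$, then $(0,\nu)$ is a cycle of weight at most $\sigma(\sigma+1)<d$, so $(0,\nu)=\theta(b,a)$ on $G$. Every cycle $(u,v)$ then satisfies $\nu u=\theta au=\theta bv=0$. This is (P1).

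For (P2), consider again a lifted piece, so that $a\tilde u=b\tilde v$. View $\tilde u$ and $\tilde v$ as Laurent polynomials in $x,y$ with coefficients in $\F_2[\Gamma_1]$. Multiplication by $a$ is injective on $\F_2[x^{\pm1},y^{\pm1}]$, so it has an $\F_2$-linear left inverse. Applying this inverse gives $\tilde u=b\tilde\gamma$, where each coefficient of $\tilde\gamma$ is a sum of coefficients of $\tilde v$. We may replace by zero the coefficients of $\tilde\gamma$ for which that of $\tilde u$ is zero. The exponent of $z$ varies by less than $\sigma^3$ on the piece, so $\tilde\gamma$ is now supported within distance $\sigma^3$ of $\supp(\tilde u)$. Moreover $b(\tilde v+a\tilde\gamma)=0$, so the coefficients of $\tilde v+a\tilde\gamma$ lie in $\fa$. Summing over the pieces, we obtain
\[(E_2^*,E_1^*)=\gamma(b,a)+(0,\nu),\]
where $\gamma^*$ is supported within distance $\rho$ of $\supp(E)$ and $\nu I=0$. So $f\cdot E=\gamma^*\cdot\partial f=0$ as before.

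For (P3), we first show that $\pi(\fb)$ generates $I$. Since $\F_2[G]$ is free over $\F_2[\pi(\Gamma_1)]$, it suffices to show that $\pi(\fb)$ is the annihilator of $\pi(\fa)$ in the latter ring. The group $\Gamma_1\cap\ker\pi$ is generated by an element $z^nh_0$, with $h_0\in H$ and $n>\sigma^\kappa$. In the algebra of a finite abelian group over a field, an ideal and its annihilator have complementary dimensions. The quotients of $\F_2[\Gamma_1]$ by $\fa$ and by $\fb$ are torsion-free, hence free, over $\F_2[z^{\pm1}]$. Working over the field $\F_2(z)$, we see that their ranks add up to $|H|$. On such a quotient, of rank $t$, the eigenvalues $\zeta_i$ of $h_0$ are roots of unity. So $z^nh_0-1$ has determinant $\prod_i(\zeta_iz^n-1)$, and its cokernel has dimension $nt$ over $\F_2$. The ideals $\pi(\fa)$ and $\pi(\fb)$ thus have complementary dimensions in $\F_2[\pi(\Gamma_1)]$. As their product is zero, the claim follows.

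Now regard each coset of $\pi(\Gamma_1)$ as a ring of $n$ cells, the cosets of $H$. On this ring, $I$ is defined by parity checks on at most $\sigma+1$ consecutive cells, and it is spanned by vectors on at most $\sigma^2+1$ consecutive cells. Divide the ring into \emph{windows} of $\sigma+1$ cells, separated by \emph{gaps} of between $\sigma^2$ and $3\sigma^2$ cells. The restriction of $u\in I$ to a window extends to an element of $I$ supported within $\sigma^2$ cells of that window, and we choose this extension as a linear function of the restriction. Adding all these extensions to $u$ gives an element of $I$ that vanishes on the windows. No parity check meets two gaps, so its restriction to each gap lies in $I$. We have written $u$ as a sum of one term per window and one term per gap. Each term defines a map $\chi_g$, for a chosen point $g$ of its window or gap, and we let the other maps $\chi_g$ be zero. \qed

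\subsection{Displacing the syndrome}

By (P4), a syndrome at $g$ can be traded for a syndrome $gp^N$, for any exponent $N$. We now choose $M$ so that for every $g$, some exponent avoids $\cN(M)$, where $\cN$ denotes the light cones of $U$.

\begin{lemma}
\label{lem:escape}
There are constants $J\geq2$, $\sigma_0\geq\max(16,w)$ and $c\geq4$, depending only on $w$, with the following property. In the situation of Lemma~\ref{lem:structure}, suppose that $\kappa\geq J+2$, $\sigma\geq\max(s,\sigma_0)$ and $d\geq\sigma^c$. Then there is a set $M$ of qubits of the register such that:
\begin{itemize}
\item every logical Pauli operator has a representative supported in $M$,
\item for every block and every $g\in G$, there is an integer $1\leq N_g<\sigma^J$ such that no qubit of $\cN(M)$ in this block lies within distance $2\rho$ of $g\,\supp(p^{N_g})$ or of $g\,\supp(p^{N_g})^{-1}$.
\end{itemize}
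\end{lemma}

\textit{Proof:} Write $\sigma=2^\mu$ and $\omega=w^2$. Consider the $J^\mu$ integer sequences $j=(j_1,\dots,j_\mu)$ with $(i-1)J\leq j_i<iJ$. For each of them, put
\[N(j)=\sum_{i=1}^\mu2^{j_i}<\sigma^J,\qquad S_j=\Big\{\prod_{i=1}^\mu z_i^{2^{j_i}}\ \Big|\ z_1,\dots,z_\mu\in\Theta\Big\}\subseteq\Gamma.\]
Then $|S_j|\leq\omega^\mu$ and $S_j=S_j^{-1}$. Since $p^{N(j)}=\prod_ip^{2^{j_i}}$ and squaring is additive, $p^{N(j)}$ is supported in $\pi(S_jH)$.

We claim that a given element of $G$ lies in $\pi(S_j)$ for at most $\omega^\mu J^{\mu-\mu/\omega}$ sequences $j$. The elements of the sets $S_j$ have norm at most $2\sigma^{J+1}$, so $\pi$ is injective on their union and we may count in $\Gamma$. Fix the word $(z_1,\dots,z_\mu)$. Some letter $z$ occupies at least $\mu/\omega$ of its positions. Once the integers $j_i$ at the other positions are fixed, the product determines the exponent of $z$, because $z$ has infinite order. The binary digits of this exponent give the remaining integers $j_i$. This proves the claim.

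For a given block and $g\in G$, let $T(g,j)$ be the image under $\cN$ of the set of qubits of this block within distance $2\rho$ of $g\pi(S_j)$. Put $\tau=2s\sigma(2\rho)^D\omega^\mu$. Counting the points in a ball and using the claim, we find that:
\begin{enumerate}
\item[(a)] $|T(g,j)|\leq\tau$,
\item[(b)] for a fixed block and a fixed $g$, a qubit lies in $T(g,j)$ for at most $\tau J^{\mu-\mu/\omega}$ sequences $j$,
\item[(c)] a qubit lies in $\bigcup_jT(g,j)$ for at most $\tau J^\mu$ choices of the block and of $g$.
\end{enumerate}

Apply Lemma~\ref{lem:random} to the $(D,2\cdot3^D)$-local code $\cC$, with $R=4\cdot7^D\tau$. Since $\omega^\mu=\sigma^{\log_2\omega}$, the numbers $\tau$, $R$ and $\Delta$ are bounded by powers of $\sigma$ whose exponents depend on $w$ but not on $J$. In particular the hypothesis of that lemma holds if $c$ is large enough. By (a), each set $T(g,j)$ meets $M$ with probability at most $1/2$.

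Fix a block and $g$. By (a) and (b), a set $T(g,j)$ has a dependent pair with at most $\tau^2\Delta J^{\mu-\mu/\omega}$ of the sets $T(g,j')$. We can therefore select greedily at least
\[\frac{J^{\mu/\omega}}{\tau^2\Delta}=\frac{\sigma^{(\log_2J)/\omega}}{\tau^2\Delta}\]
of these sets with no dependent pair between them. Choose the constant $J$ so that this number is at least $\sigma$. The event that $M$ meets $T(g,j)$ for every $j$ then has probability at most $2^{-\sigma}$.

By (a) and (c), this event is mutually independent of all but $(\tau J^\mu)^2\Delta$ of the similar events. This number is bounded by a fixed power of $\sigma$, so the Local Lemma applies if $\sigma_0$ is large enough. We obtain a set $M$ such that, for every block and every $g$, some $T(g,j)$ is disjoint from $M$. Put $N_g=N(j)$. \qed

\textit{Proof of Theorem~\ref{thm:main}:} We may assume that $\cC$ is reduced and, exchanging the two halves of the qubits if necessary, that $\wt(a)\leq\wt(b)$. Take $J$ and $\sigma_0$ from Lemma~\ref{lem:escape}, and apply Lemma~\ref{lem:scale} with $\kappa=J+2$ and $s_0=\max(s,\sigma_0)$. Then $\sigma$ is bounded by a fixed power of $2s$. By taking $c_w$ large, we may thus assume that $d$ exceeds any power of $\sigma$ whose exponent depends only on $w$.

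Suppose first that $r\leq2$. Projecting onto $W^\perp$ places the qubits on a flat torus of dimension $r$. Each generator lies in a unit ball, and a unit ball contains at most $2^{D+1}\sigma$ qubits. So $\cC$ is $(2,2^{D+1}\sigma)$-local, and $\bar U$ is Clifford by Theorem~\ref{thm:BK}.

Suppose now that $r\geq3$, so that Lemmas~\ref{lem:structure} and~\ref{lem:escape} apply. Take any logical Pauli operator, with a representative $Q$ supported in $M$. The logical gate $V=UQU^\dagger$ has spread $s^2$ and is supported in $\cN(M)$.

Fix a block, and define a linear map from $I\times\F_2[G]$ to itself by
\[\Phi(f)=f+\sum_{g\in G}(1+p+\dots+p^{N_g-1})\,\chi_g(\partial f)\,f_0.\]
By (P3) and (P4),
\[\partial\Phi(f)=\partial f+\sum_{g\in G}(1+p^{N_g})\chi_g(\partial f)=\sum_{g\in G}p^{N_g}\chi_g(\partial f).\]
The term of index $g$ is supported within distance $\rho$ of $g\,\supp(p^{N_g})$. By the choice of $M$, the vector $\partial\Phi(f)$ therefore vanishes within distance $\rho$ of $\cN(M)$. Consider a stabilizer of the register of weight at most $ws^2\leq\sigma^3$, supported in $\cN(M)$. Its $X$-part on our block is a stabilizer, which by (P2) is orthogonal to $\Phi(f)$. Hence the operator of type $Z$ given by $\Phi(f)$ is quiet in the sense of Lemma~\ref{lem:sweep}, for every $f$.

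Let $(u,v)$ be a cycle, with $v=\sum_gv_gg$, and put $f_g=(\chi_g(u),v_gg)$. By (P1) and linearity,
\[(u,v)=\Phi(u,v)=\sum_{g\in G}\Phi(f_g).\]
The vector $\partial f_g$ is supported within distance $\rho+1$ of $g$, so $\chi_{g'}(\partial f_g)$ vanishes unless $g'$ is within distance $2\rho+1$ of $g$. Hence $\Phi(f_g)$ is supported in a ball of radius $4\rho+1+2\sigma^{J+1}$. Its weight is bounded by a fixed power of $\sigma$, and so is less than $d/s^2$. By Lemma~\ref{lem:sweep}, $\bar V$ commutes up to a scalar with every logical operator of type $Z$ of the block.

For operators of type $X$, we apply the same construction to the reflection of $\cN(M)$ in the block, with the exponents $N_{g^{-1}}$ in place of $N_g$, and reflect the result. This is allowed because Lemma~\ref{lem:escape} also covers the inverse of $\supp(p^{N_g})$. So $\bar V$ commutes up to a scalar with a generating set of the logical Pauli group, and it lies in level $1$. As $\bar Q$ was arbitrary, $\bar U$ is a Clifford gate. \qed


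\section{Abelian 2BGA codes with non-Clifford gates}
\label{sec:examples}

When $|G|$ is odd, we were able to divide out the common factor of $a$ and $b$. In the following codes, $a$ and $b$ have a common factor only modulo nilpotent elements, and it cannot be removed.

Let $\ell\geq3$, let $L\geq4$ be even, and put $n=L^\ell-1$. Let $G=\Z_n\times H$, where $\Z_n$ is generated by $g$ and $H\cong\Z_2^{\ell-2}$ is generated by $h_3,\dots,h_\ell$. Put $g_j=g^{L^{j-1}}$ and $x_j=1+g_j$ for $1\leq j\leq\ell$, and $t_j=1+h_j$ for $3\leq j\leq\ell$. Define
\begin{equation}
\label{eq:example}
a=x_1^2,\qquad b=x_1x_2+\sum_{j=3}^\ell t_jx_j.
\end{equation}
For $\ell=3$, the group $G$ is cyclic of order $2n$. Writing $h=h_3$, we then have the Generalised Bicycle code of weight $8$ given by
\[a=1+g^2,\qquad b=g+g^L+g^{L+1}+g^{L^2}+h+hg^{L^2}.\]

\begin{theorem}
\label{thm:examples}
The Abelian 2BGA code \eqref{eq:example} has check weight at most $3\ell$, equal to $8$ when $\ell=3$, and parameters $[[2^{\ell-1}(L^\ell-1),\,2^{\ell-1},\,d\geq L/2]]$. On $\ell$ blocks of this code, there is a circuit of depth depending only on $\ell$, with gates that need not be geometrically local, whose logical action is a product of two $\mathrm{C}^{\ell-1}\mathrm{Z}$ gates on disjoint sets of logical qubits. This action lies in level $\ell$ of the Clifford hierarchy and not in level $\ell-1$.
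\end{theorem}

We first compute the parameters, and then map the cycles of the code to cocycles of an $\ell$-dimensional torus. Let $\varepsilon$ be the sum of the elements of $\Z_n$. Since $n$ is odd, $\varepsilon$ is an idempotent, $\varepsilon x_j=0$ for every $j$, and $x_1$ is invertible in $(1+\varepsilon)\F_2[\Z_n]$.

\begin{lemma}
\label{lem:parameters}
The code has $2^{\ell-1}$ logical qubits and distance at least $L/2$. The parities $\alpha(u,v)=\wt(v)\bmod2$ and $\beta(u,v)=\wt(u)\bmod2$ are independent linear forms on cycles modulo boundaries.
\end{lemma}

\textit{Proof:} In $(1+\varepsilon)\F_2[G]$ the element $a$ is invertible, so every cycle is a boundary. In $\varepsilon\F_2[G]$ we have $a=b=0$. Setting $g=1$ therefore identifies cycles modulo boundaries with $\F_2[H]^2$. This gives the dimension and the statement on $\alpha$ and $\beta$.

Let $\Gamma=\Z^\ell\times H$, where $g_1,\dots,g_\ell$ are now free generators, and lift $a,b$ by the formulas \eqref{eq:example}. The kernel of $\Gamma\to G$ consists of the integer vectors $(\lambda_j)$ with $\sum_j\lambda_jL^{j-1}\equiv0\bmod n$. If all $|\lambda_j|\leq L-2$, this sum has absolute value less than $n$, so it is zero. Reducing modulo $L$ repeatedly then gives $\lambda_1=\dots=\lambda_\ell=0$. The exponents in $\Sigma$ have absolute value at most $2$, so Lemma~\ref{lem:lift} applies with $t=L/2-1$.

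Let $a\tilde u+b\tilde v=0$ in $\F_2[\Gamma]$. Set $g_3=\dots=g_\ell=1$ and cancel the non-zero-divisor $x_1$. We get $x_1\tilde u=x_2\tilde v$ in $\F_2[H][g_1^{\pm1},g_2^{\pm1}]$. In this ring, $\tilde v$ must then vanish at $g_1=1$, and $\tilde u$ at $g_2=1$. So both vanish when all $g_j=1$, and $\pi(\tilde u,\tilde v)$ is a boundary. Hence every cycle of weight less than $L/2$ is a boundary. \qed

Consider the cubical torus with vertex set $\Z_n$, in which the edge of direction $j$ at $y$ joins $y$ to $yg_j^{-1}$. A $1$-cochain is a tuple $A=(A_1,\dots,A_\ell)$ of elements of $\F_2[\Z_n]$, its value on this edge being the coefficient $A_j(y)$. The coboundaries are the tuples $(x_1\varphi,\dots,x_\ell\varphi)$, and the constant cochains $(c_1\varepsilon,\dots,c_\ell\varepsilon)$ are cocycles.

The products of distinct elements $t_j$ form a basis of $\F_2[G]$ over $\F_2[\Z_n]$, and $t_j^2=0$. For $u\in\F_2[G]$, let $u_0$ and $u_j$ denote its coefficients on $1$ and on $t_j$.

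\begin{lemma}
\label{lem:cocycle}
For $(u,v)\in\F_2[G]^2$, define a cochain $A(u,v)$ by
\[A_1=v_0,\qquad A_2=u_0,\qquad A_j=x_1u_j+x_2v_j\quad(3\leq j\leq\ell).\]
If $(u,v)$ is a cycle, then $A(u,v)$ differs by a coboundary from $(\alpha\varepsilon,\beta\varepsilon,0,\dots,0)$.
\end{lemma}

\textit{Proof:} The coefficients of $1$ and of $t_j$ in $au+bv=0$ give
\[x_1(x_1A_2+x_2A_1)=0,\qquad x_1A_j+x_jA_1=0\quad(3\leq j\leq\ell).\]
Let $\varphi\in(1+\varepsilon)\F_2[\Z_n]$ be defined by $x_1\varphi=(1+\varepsilon)A_1$. These equations show that $(1+\varepsilon)A_j=x_j\varphi$ for every $j$. Finally $\varepsilon A_1=\alpha\varepsilon$, $\varepsilon A_2=\beta\varepsilon$, and $\varepsilon A_j=0$ for $j\geq3$. \qed

It remains to pull back the $\mathrm{C}^{\ell-1}\mathrm{Z}$ gate of the $\ell$-dimensional toric code \cite{KYP15}, in its cup product form \cite{CT23,BDET24}.

\vspace{0.15cm}
\textit{Proof of Theorem~\ref{thm:examples}:} Expanding $b$ gives at most $3(\ell-1)$ terms other than $1$, so $w\leq3\ell$. The parameters are given by Lemma~\ref{lem:parameters}.

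The cup product of $\ell$ cochains of degree one, summed over all cubes of the torus, is
\[T(A^1,\dots,A^\ell)=\sum_{y\in\Z_n}\ \sum_{\eta\in\mathfrak{S}_\ell}\ \prod_{i=1}^\ell A^i_{\eta(i)}\big(y\,g_{\eta(1)}^{-1}\cdots g_{\eta(i-1)}^{-1}\big)\in\F_2.\]
By the Leibniz rule, its value on cocycles depends only on their cohomology classes. On constant cochains $A^i_j=c^i_j\varepsilon$, it equals the permanent of the matrix $(c^i_j)$, since $n$ is odd.

The automorphism $\theta:y\mapsto y^L$ of $\Z_n$ sends $g_j$ to $g_{j+1}$, with indices modulo $\ell$. The operation $\Omega$ on cochains defined by $(\Omega A)_{j+1}=\theta(A_j)$ therefore preserves coboundaries, and it shifts constant cochains cyclically. For $f_1,\dots,f_\ell\in\F_2[G]^2$, put
\[F(f_1,\dots,f_\ell)=T\big(A(f_1),\,\Omega A(f_2),\,\dots,\,\Omega^{\ell-1}A(f_\ell)\big).\]
If the $f_i$ are cycles, Lemma~\ref{lem:cocycle} shows that $F$ is the permanent of the matrix whose $i$-th row has $\alpha(f_i)$ in column $i$, $\beta(f_i)$ in column $i+1$, and zeros elsewhere. Only the identity and the cyclic shift contribute, so
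\begin{equation}
\label{eq:action}
F(f_1,\dots,f_\ell)=\prod_{i=1}^\ell\alpha(f_i)+\prod_{i=1}^\ell\beta(f_i).
\end{equation}

Let $|f\rangle$ be obtained by applying the operator of type $Z$ given by $f$ to $|+\cdots+\rangle$. These vectors form the Hadamard basis of a block. The code space has a basis made of the uniform superpositions of the $|f\rangle$ over the classes of cycles modulo boundaries. Let $U$ multiply $|f_1\rangle\otimes\dots\otimes|f_\ell\rangle$ by $(-1)^{F(f_1,\dots,f_\ell)}$. By \eqref{eq:action}, $U$ preserves the code space. Taking $\alpha$ and $\beta$ as the first two logical coordinates of each block, it acts as a $\mathrm{C}^{\ell-1}\mathrm{Z}$ gate on the first logical qubits of the blocks, and as another one on their second logical qubits.

Finally, each value of $A(f)$ is a sum of a number of bits of $f$ that is bounded in terms of $\ell$, and each bit of $f$ enters a bounded number of values. So $F$ is a sum of monomials of degree $\ell$, in which every bit occurs a bounded number of times. In the Hadamard basis, $U$ is thus a product of commuting physical $\mathrm{C}^{\ell-1}\mathrm{Z}$ gates, with a bounded number of them on each qubit. Colouring these gates greedily, and decomposing each into two-qubit gates, gives a circuit whose depth depends only on $\ell$. \qed


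\end{document}
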